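# Between Weakest Pre and Strongest Post: Classifying Compositional Real-Valued Hoare Logics via Hyperquantities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard quantitative Hoare logics bound a weakest pre or a strongest post, from above or from below. We ask which other logics exist. We consider triples whose assertions map states to $[0,\infty]$ and whose validity depends only on a program's input–output weights. We require the rules for weighting, sequencing and case distinction to be sound and invertible. Over the probabilistic and tropical semirings, on finite state spaces, we determine all such logics. The classification is exact for assertions with values in $(0,\infty)$, and for all assertions when validity is topologically closed.

The logics form a continuum whose endpoints are the standard ones, and the others bound nonlinear hyperquantities. Each has a sound and complete proof system, with semantic assertions, for probabilistic or integer-cost programs with loops. Over-approximate logics use an invariant rule, and under-approximate logics use an infinitary rule. As a consequence, no probabilistic logic in this class has both weakest pres and strongest posts.

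## 1 Introduction

*Hoare Logic* [Hoare 1969] fixes one meaning for a triple $\{P\}\,C\,\{Q\}$. Other meanings have proved useful, notably that of *Incorrectness Logic* [de Vries and Koutavas 2011; O'Hearn 2020]. Recent taxonomies arrange these logics by whether they move forward or backward and whether they over- or under-approximate [Zhang and Kaminski 2022; Cousot 2024; Verscht and Kaminski 2025].

In *quantitative* verification, predicates become real-valued functions [Kozen 1985; McIver and Morgan 2005; Batz et al. 2022]. Zhang, Zilberstein, Kaminski and Silva [2024] relate the weakest pre $\mathsf{wp}$ and the strongest post $\mathsf{sp}$ of weighted programs by a duality. They recover many existing logics from one transformer, $\mathsf{whp}$, which acts on *hyperquantities*: functions of a whole distribution of states. They also propose $\mathsf{whp}$ as a guide for designing further logics.

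This raises a basic question: *which quantitative logics are there to be found?* A taxonomy built from $\mathsf{wp}$ and $\mathsf{sp}$ cannot answer it, since it only produces bounds on those transformers. We start instead from three proof rules and solve for the meaning of triples.

In this paper, we show that the familiar list is far from exhaustive, and we complete it.

- **New logics (Section 4).** We introduce the *power logics*, indexed by an exponent $p$, relate them to $\mathsf{whp}$, and give sound and complete proof systems with semantic assertions. They include complete systems for upper bounds on collision probabilities, whose assertions mention only one state at a time.
- **Classification (Section 5).** On finite state spaces, every probabilistic or tropical logic satisfying the three rules agrees with a unique power logic on positive finite assertions. No continuity or convexity is assumed. If validity is closed under limits, the two logics are equal.
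- **Consequences (Section 6).** Reversing programs permutes the power logics. In the probabilistic case, no logic satisfying the three rules has a Galois connection between pres and posts.

## 2 Overview: Splitting and Merging

A choice $C_1\,\square\,C_2$ first *splits* an execution and later *merges* the results. Suppose that $\{f_i\}\,C_i\,\{g_i\}$ holds for $i=1,2$.

If a triple means $f\ge\mathsf{wp}[\![C]\!](g)$, we can conclude
$$\{f_1+f_2\}\ C_1\,\square\,C_2\ \{\min(g_1,g_2)\}.$$
A forward triple can be written $1/g\ge \mathsf{sp}[\![C]\!](1/f)$, where the reciprocals give both logics the same weighting rule. We then conclude
$$\{\max(f_1,f_2)\}\ C_1\,\square\,C_2\ \{(g_1^{-1}+g_2^{-1})^{-1}\}.$$
With $a+_rb=(a^r+b^r)^{1/r}$, both conclusions have the form
$$\{f_1+_pf_2\}\ C_1\,\square\,C_2\ \{g_1+_qg_2\},\qquad \tfrac1p-\tfrac1q=1,$$
for $(p,q)=(1,-\infty)$ and $(\infty,-1)$.

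All exponents in between also work. Hölder's inequality handles a split followed by a merge, and Minkowski's inequality handles a merge followed by a split. The resulting logics have neither weakest pres nor strongest posts, yet intermediate assertions always exist. Our main theorem is the converse: compositionality forces splits and merges to be power sums.

## 3 Syntax and Semantics

### 3.1 Weights and Power Sums

We use two semirings on $[0,\infty)$, both with ordinary multiplication. In $\mathsf{Prob}$, the sum $\oplus$ is $+$. In $\mathsf{Trop}$, it is $\max$, and a cost $c$ is represented by the weight $2^{-c}$.

For a countable family $b$ in $[0,\infty]$ and $r\neq0$, let $\|b\|_r=(\sum_i b_i^r)^{1/r}$, with $1/0=\infty$ and $1/\infty=0$. Let $\|b\|_\infty=\sup b$ and $\|b\|_{-\infty}=\inf b$. The empty power sum $\|\varnothing\|_r$ is $0$ for $r>0$ and $\infty$ for $r<0$, and it is neutral for $+_r$.

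Power sums are monotone, homogeneous for factors in $(0,\infty)$, and invariant under regrouping. They satisfy $\|1/b\|_r=1/\|b\|_{-r}$. Finite power sums are continuous on $[0,\infty]^n$. We put $0\cdot\infty=0$, and *positive* always means "in $(0,\infty)$".

### 3.2 Matrices and Triples

A *matrix* is a map $M\colon X\times Y\to[0,\infty)$ with $X,Y$ countable. Its *edges* are the pairs with $M(x,y)>0$. Following Zhang et al. [2024],
$$\mathsf{wp}[M](g)=Mg,\qquad \mathsf{sp}[M](\mu)=\mu M,\qquad \mathsf{whp}[M](F)(\mu)=F(\mu M),$$
with products taken in the semiring.

A *triple* $\{f\}\,M\,\{g\}$ has assertions $f\colon X\to[0,\infty]$ and $g\colon Y\to[0,\infty]$. It is *finite* if $X$ and $Y$ are finite. It is *proper* if, in addition, $X,Y$ are nonempty and $f,g$ are positive.

### 3.3 Weighted Programs

States assign natural numbers to finitely many variables. We use the language of Zhang et al.:
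$$C::=x:=e\ \mid\ x:=\mathsf{nondet}()\ \mid\ \odot w\ \mid\ C;C\ \mid\ C\,\square\,C\ \mid\ C^{\langle e,e'\rangle}.$$
Assignments denote $0/1$ matrices, and $\odot w$ denotes the diagonal matrix $w$. Sequencing is the matrix product, choice is $\oplus$, and
$$[\![C^{\langle e,e'\rangle}]\!]=\bigoplus_{n\ge0}[\![\odot e;C]\!]^n\,[\![\odot e']\!].$$

By a *program* we mean one of the following.

- A *probabilistic program*, over $\mathsf{Prob}$. Weights are at most $1$, and there is no $\mathsf{nondet}$. Choices have the form $(\odot e;C_1)\,\square\,(\odot e';C_2)$, and $e+e'\le1$ in every choice and loop.
- An *integer-cost program*, over $\mathsf{Trop}$, with weights in $\{0\}\cup\{2^{-c}:c\in\mathbb N\}$.

Thus all entries of $[\![C]\!]$ are finite, and all tropical sums in its definition are attained.

## 4 Power Logics

### 4.1 Validity

A *power logic* is given by an order $\sqsubseteq$ and exponents $(p,q)$ from Table 1. *Upper* logics over-approximate, as correctness logics do. *Lower* logics under-approximate.

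| Semiring | Kind | $\sqsubseteq$ | $p$ | $q$ |
|---|---|---|---|---|
| $\mathsf{Prob}$ | upper | $\ge$ | $[1,\infty]$ | $p/(1-p)\in[-\infty,-1]$ |
| $\mathsf{Prob}$ | lower | $\le$ | $(0,1]$ | $p/(1-p)\in(0,\infty]$ |
| $\mathsf{Prob}$ | lower | $\le$ | $[-\infty,0)$ | $p/(1-p)\in[-1,0)$ |
| $\mathsf{Trop}$ | upper | $\ge$ | $\infty$ | $-\infty$ |
| $\mathsf{Trop}$ | lower | $\le$ | $[-\infty,\infty]\setminus\{0\}$ | $p$ |

*Table 1. The power logics. Endpoint values of $q$ are limits.*

**Definition 4.1 (Validity).** A triple $\{f\}\,M\,\{g\}$ is *valid* if it has a *certificate*: a labelling $h$ of its edges by values in $[0,\infty]$ such that, for all $x$ and $y$,
$$f(x)\sqsubseteq\big\|(M(x,y)\,h(x,y))_y\big\|_p\qquad\text{and}\qquad\big\|(h(x,y))_x\big\|_q\sqsubseteq g(y).$$
Both families range over edges only. We call these the *row* and *column* conditions. △

Table 2 locates the standard logics. In its $\mathsf{wp}$ rows the best labelling is $h(x,y)=g(y)$, and in its $\mathsf{sp}$ rows it is $h(x,y)=f(x)/M(x,y)$.

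| Meaning | $\mathsf{Prob}$ | $\mathsf{Trop}$ |
|---|---|---|
| $f\ge\mathsf{wp}[M](g)$ | upper, $p=1$ | upper |
| $1/g\ge\mathsf{sp}[M](1/f)$ | upper, $p=\infty$ | upper |
| $f\le\mathsf{wp}[M](g)$ | lower, $p=1$ | lower, $p=\infty$ |
| $1/g\le\mathsf{sp}[M](1/f)$ | lower, $p=-\infty$ | lower, $p=-\infty$ |

*Table 2. The standard logics as endpoints.*

To interpret the other logics, define the hyperquantity $\mathsf N_p[f]=\lambda\mu.\ \|\mu\cdot f\|_p$, with a pointwise product. For $p=1$ it is the expected value of $f$.

**Theorem 4.2 (Characterization via $\mathsf{whp}$).** *Consider the condition*
$$\mathsf N_p[f](\mu)\ \sqsubseteq\ \mathsf{whp}[M](\mathsf N_p[g])(\mu)\quad\text{for all finitely supported }\mu\colon X\to[0,\infty).\tag{$*$}$$

1. *In every power logic, a proper triple is valid iff $(*)$ holds.*
2. *In an upper power logic, an arbitrary triple is valid iff $(*)$ holds.*
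3. *In a lower power logic with $p>0$, every valid triple satisfies $(*)$.*

For $p>0$, monotone convergence extends $(*)$ to all $\mu$. We claim no converse to (3) on infinite state spaces.

### 4.2 Proof Rules

Operations on assertions are pointwise.

**Assignment.** $\{f\}\ x:=e\ \{g\}$, where $g(\tau)$ is the $q$-sum of $f(\sigma)$ over the states $\sigma$ that are sent to $\tau$.

**Nondeterministic assignment.** $\{f\}\ x:=\mathsf{nondet}()\ \{g\}$, provided $\|f|_K\|_q\sqsubseteq\|g|_K\|_p$ for every class $K$ of states that agree outside $x$.

**Weighting.** $\{f\}\odot w\ \{g\}$, provided $f\sqsubseteq wg$ wherever $w>0$, and both $f\sqsubseteq\|\varnothing\|_p$ and $\|\varnothing\|_q\sqsubseteq g$ wherever $w=0$.

**Consequence and sequencing.**
$$\frac{f\sqsubseteq f'\quad\{f'\}\,C\,\{g'\}\quad g'\sqsubseteq g}{\{f\}\,C\,\{g\}}\qquad\frac{\{f\}\,C_1\,\{m\}\quad\{m\}\,C_2\,\{g\}}{\{f\}\,C_1;C_2\,\{g\}}$$

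**Choice and iteration.**
$$\frac{\{f_1\}\,C_1\,\{g_1\}\quad\{f_2\}\,C_2\,\{g_2\}}{\{f_1+_pf_2\}\,C_1\,\square\,C_2\,\{g_1+_qg_2\}}\qquad\frac{\forall n.\ \{f_n\}\,(\odot e;C)^n;\odot e'\,\{g_n\}}{\{\|(f_n)_n\|_p\}\,C^{\langle e,e'\rangle}\,\{\|(g_n)_n\|_q\}}$$

**Invariant (upper logics only).**
$$\frac{\{k\}\odot e;C\,\{j\}\qquad\{l\}\odot e'\,\{g\}\qquad f+_qj\ \ge\ k+_pl}{\{f\}\,C^{\langle e,e'\rangle}\,\{g\}}$$

The last premise says that entering and returning executions merge, and then split into continuing and exiting ones. Over $\mathsf{Prob}$, this is Park induction for $\mathsf{wp}$ when $p=1$, and for $\mathsf{sp}$ when $p=\infty$.

**Theorem 4.3 (Soundness and Completeness).** *Fix a power logic and a program $C$ over its semiring, and allow arbitrary functions as assertions. Then $\{f\}\,C\,\{g\}$ is derivable iff $\{f\}\,[\![C]\!]\,\{g\}$ is valid. For upper logics, this remains true when the invariant rule replaces the iteration rule.*

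## 5 Classification

We now describe a logic only by the rules it obeys.

**Definition 5.1 (Hoare-Like Logic).** A *Hoare-like logic* is a set $\mathcal L$ of finite triples such that, for some order $\sqsubseteq\ \in\{\ge,\le\}$:

- **(W) Weighting.** For a $1\times1$ matrix $(u)$ with $u>0$, $\{a\}\,(u)\,\{b\}\in\mathcal L$ iff $a\sqsubseteq ub$.
- **(S) Sequencing.** $\{f\}\,MN\,\{g\}\in\mathcal L$ iff $\{f\}\,M\,\{m\}\in\mathcal L$ and $\{m\}\,N\,\{g\}\in\mathcal L$ for some $m$.
- **(C) Cases.** Suppose that $X=X_1\uplus X_2$ and $Y=Y_1\uplus Y_2$, with possibly empty parts, and that every edge lies in $X_1\times Y_1$ or $X_2\times Y_2$. Then a triple is in $\mathcal L$ iff its restrictions to both blocks are.

The logic is *closed* if, for each $M$, the accepted pairs $(f,g)$ form a closed subset of $[0,\infty]^X\times[0,\infty]^Y$. △

Axiom (W) fixes the scale of assertions and the direction of consequence. Axiom (C) concerns a conditional whose branches leave its guard unchanged. None of the axioms prescribes a rule for choice.

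**Theorem 5.2 (Classification).** *Over each of $\mathsf{Prob}$ and $\mathsf{Trop}$:*

1. *The valid finite triples of any power logic form a closed Hoare-like logic.*
2. *Every Hoare-like logic agrees with exactly one power logic on proper triples.*
3. *Every closed Hoare-like logic agrees with that power logic on all finite triples.*

**Remark 5.3 (Weights Above One).** The theorem also holds for logics defined only on matrices whose rows have $\oplus$-sum at most $1$. These are the substochastic matrices and the matrices of nonnegative costs. △

**Remark 5.4 (Why Two Directions).** Over $\mathsf{Prob}$, suppose we weaken (W) to require only $\{ub\}\,(u)\,\{b\}\in\mathcal L$. Then the set of $u>0$ with $\{1\}\,(u)\,\{1\}\in\mathcal L$ is $(0,1]$, $[1,\infty)$, $\{1\}$ or $(0,\infty)$. So on positive values, (W) excludes only logics that allow no weakening and logics that allow arbitrary weakening. △

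Both remarks are proved in Appendix C. The theorem does not cover assertions on sets of states, or logics that observe divergence beyond what the matrix records.

## 6 Properties

The duality between $\mathsf{wp}$ and $\mathsf{sp}$ extends to a symmetry of Table 1.

**Proposition 6.1 (Forward–Backward Duality).** *The triple $\{f\}\,M\,\{g\}$ is valid for $(\sqsubseteq,p,q)$ iff $\{1/g\}\,M^{\mathsf T}\,\{1/f\}$ is valid for $(\sqsubseteq,-q,-p)$.*

In particular, the only self-dual probabilistic power logic is the upper one with $p=2$.

**Proposition 6.2 (Combining Triples).** *In a power logic, if $\{f_n\}\,M\,\{g_n\}$ is valid for every $n\in\mathbb N$, then so is $\{\|(f_n)_n\|_q\}\,M\,\{\|(g_n)_n\|_q\}$.*

A logic *has weakest pres* if every $M$ and $g$ have a $\sqsubseteq$-greatest accepted pre. It *has strongest posts* if every $M$ and $f$ have a $\sqsubseteq$-least accepted post. Classical Hoare Logic has both, as does the upper tropical logic. Jones [1990] showed that her probabilistic logic lacks strongest posts. No other reading of triples within Definition 5.1 provides both transformers.

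**Corollary 6.3 (No Probabilistic Galois Connection).** *A Hoare-like logic over $\mathsf{Prob}$ with weakest pres has $p=1$. One with strongest posts has $p=\pm\infty$. Hence none has both.*

## 7 Case Studies

### 7.1 Rényi Divergences

Let $\nu$ be the output distribution of a probabilistic program $C$ from a state $\sigma$, and let $1<p<\infty$. Take $f(\sigma)=c$ and $f=\infty$ elsewhere. By Theorems 4.2 and 4.3, $\{f\}\,C\,\{g\}$ is derivable iff $\|\nu\cdot g\|_p\le c$.

For a reference distribution $\pi$ of full support, the choice $g=\pi^{1/p-1}$ gives $\sum_\tau\nu(\tau)^p\pi(\tau)^{1-p}\le c^p$. This bounds the Rényi divergence of $\nu$ from $\pi$. For $p=2$ and $g=1$, the triple bounds the probability that two independent runs return the same state.

### 7.2 Proving a Collision Bound

Write $C_1\,[t]\,C_2$ for $(\odot t;C_1)\,\square\,(\odot(1-t);C_2)$, and let
$$\mathit{Step}=\big(x:=2x\ [\tfrac12]\ x:=2x+1\big)\ [\tfrac23]\ x:=\lfloor x/2\rfloor.$$
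Take $(p,q)=(2,-2)$ and an assertion $a$ independent of $x$. The two doubling assignments have disjoint ranges, so their choice has pre $a/\sqrt2$ for post $a$. Halving merges pairs of states, so it has pre $\sqrt2\,a$. The outer choice gives $\{2a/3\}\,\mathit{Step}\,\{a/\sqrt2\}$. After rescaling $a$,
$$\{\rho a\}\ \mathit{Step}\ \{a\},\qquad\rho=2\sqrt2/3.$$

Now consider $\texttt{while}\ (n>0)\ \{n:=n-1;\ \mathit{Step}\}$, and fix $N$. Let $I=\rho^n$ for $n\le N$ and $I=\infty$ otherwise. In the invariant rule, take $g=1$ and:

- $f=I$ where $n=N$, and $j=I$ where $n\ne N$, both being $\infty$ elsewhere;
- $k=I$ where $n>0$, and $l=I$ where $n=0$, both being $0$ elsewhere.

Then $f+_{-2}j=I=k+_2l$, and the premises hold. From any state with $n=N$, two independent runs therefore agree with probability at most $(8/9)^N$. The constant $\rho$ is Kesten's [1959] spectral radius of the 3-regular tree.

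The invariant does not mention $x$. For $p=1$ or $p=\infty$, a positive constant $a$ satisfies $\{ca\}\,\mathit{Step}\,\{a\}$ only when $c\ge1$, because $\mathit{Step}$ is doubly stochastic.

### 7.3 Proving That Outputs Can Differ

In the lower tropical logic with $p=1$, take a finite $0/1$ matrix and the indicator functions of sets $P,Q$. A certificate amounts to a fractional matching of $P$ into $Q$. By Hall's theorem, the triple is valid iff the states of $P$ can reach *pairwise distinct* states of $Q$. Such triples witness, for example, that different secrets can produce different outputs.

## 8 Related Work

**Taxonomies of program logics.** Zhang and Kaminski [2022], Ascari et al. [2023], Cousot [2024], and Verscht and Kaminski [2025] compare logics generated from chosen transformers or abstractions. Bonchi et al. [2025] derive rules for chosen shapes of triples. Zhang et al. [2024] supply our language and the hyperquantities through which we interpret triples. To our knowledge, neither the intermediate power logics nor a classification of real-valued logics has appeared before.

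**Abstract Hoare logics.** Axioms (S) and (C) correspond to the first two conditions on the *verification functors* of Arthan et al. [2009]. They show that such functors yield complete proof systems, and they construct examples. We classify the solutions in two quantitative settings, without assuming their condition on feedback.

**Power sums.** Bohnenblust [1940] and Aubrun and Nechita [2011] characterize $\ell_p$ norms axiomatically. We use Bohnenblust's argument at the end of the tropical case, and tensor powers in the spirit of Aubrun and Nechita. Our axioms supply no norm to begin with, and they also admit exponents below $1$. Capucci et al. [2026] use power sums as connectives of a quantitative linear logic.

**Positive operators.** For upper probabilistic logics, Theorem 4.2 is a form of the Schur test and its converse [Gagliardo 1965; Pisier 1994]. We include a proof because we also need the other cases. For $p=2$, the invariant rule is close to the diagonal storage functions of positive control systems [Tanaka and Langbort 2011].

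## 9 Conclusion

For the probabilistic and tropical semirings, three structural rules determine the closed $[0,\infty]$-valued Hoare logics on finite state spaces. Forward and backward reasoning are the endpoints of the resulting families. The logics in between also have complete proof systems, and they reason about nonlinear hyperquantities through ordinary assertions. Other semirings and vector-valued assertions remain open.

## A Power Logics

Fix a power logic.

### A.1 Duality and Inequalities

*Proof of Proposition 6.1.* Send a certificate $h$ to $h'(y,x)=1/(M(x,y)h(x,y))$. Since $\|1/b\|_r=1/\|b\|_{-r}$, this exchanges the row and column conditions. ∎

The same substitution lets us assume $p>0$ in any self-dual statement.

**Lemma A.1.** *Let $(u_i)$ be a nonempty countable positive family. Suppose that $u=\bigoplus_iu_i$ is finite, and attained in the tropical case.*

(a) $\|(u_ih_i)_i\|_p\sqsubseteq u\|h\|_q$ *for every $h$.*

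(b) *For each $c\in[0,\infty]$, some $h$ has $\|h\|_q=c$ and $\|(u_ih_i)_i\|_p=uc$.*

(c) *For $\nu\in[0,\infty)^n$ with $n\ge1$, the number $\|\nu\|_p$ is a limit of numbers $\bigoplus_i\nu_i/h_i$ with $h$ positive and $\|h\|_q=1$.*

(d) *Every countable array $k$ in $[0,\infty]$ satisfies* $\big\|(\|k(i,\cdot)\|_p)_i\big\|_q\sqsubseteq\big\|(\|k(\cdot,j)\|_q)_j\big\|_p$.

*Proof.* These are forms of classical inequalities [Hardy et al. 1952].

(a) Assume $p>0$. Over $\mathsf{Prob}$, apply Hölder's inequality. In the upper case it reads $u\le\|(u_ih_i)\|_p\|1/h\|_{-q}$, and in the lower case we use $1/p=1+1/q$. If a norm on the larger side is infinite, the claim is trivial. Over $\mathsf{Trop}$, use monotonicity.

(b) Over $\mathsf{Prob}$, take $h_i=c(u_i/u)^{1/q}$. In the upper tropical logic, take $h_i=c$. In a lower tropical logic, put $c$ at one maximizing index and $\|\varnothing\|_p$ elsewhere.

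(c) Suppose first that $\nu$ is positive. For finite $p,q$, take $h$ proportional to $\nu^{p/q}$. In any lower tropical logic, take $h$ proportional to $\nu$. In the other cases with $q$ infinite, take $h=1$. In the remaining cases $q=-1$, and we let the probability vector $1/h$ concentrate on an extremal entry of $\nu$.

For general $\nu$, apply this to $\nu+\eta$ and let $\eta\to0$. In upper logics $h\ge1$, so replacing $\nu+\eta$ by $\nu$ changes the sum by at most $n\eta$. In lower logics, (a) and continuity give $\|\nu\|_p\le\bigoplus\nu_i/h_i\le\bigoplus(\nu_i+\eta)/h_i$.

(d) Assume $p>0$. For $p=\infty$, use monotonicity in the upper case and exchange suprema in the lower case. For finite $p$, the claim is
$$\Big\|\sum_jk(\cdot,j)^p\Big\|_{q/p}\sqsubseteq\sum_j\|k(\cdot,j)^p\|_{q/p}.$$
This is Minkowski's inequality when $q/p\ge1$ and its reverse when $q/p<0$. ∎

*Proof of Proposition 6.2.* Given certificates $h_n$, take $h=\|(h_n)_n\|_q$. The row conditions follow from Lemma A.1(d), and the column conditions by regrouping. ∎

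### A.2 Sums and Products

All sums in this subsection are assumed to have finite values, and to be attained over $\mathsf{Trop}$. This holds for finite sums and for the sums arising from programs.

A *presentation* of $M$ is a countable multigraph from $X$ to $Y$ with positive weights, in which the weights from $x$ to $y$ have $\oplus$-sum $M(x,y)$. Certificates on a presentation are defined as before, with one label per edge.

**Lemma A.2.** *For any presentation of $M$, a triple over $M$ is valid iff it has a certificate on that presentation.*

*Consequently, $\{f\}\bigoplus_nM_n\,\{g\}$ is valid iff there are valid triples $\{f_n\}\,M_n\,\{g_n\}$ with $f\sqsubseteq\|(f_n)_n\|_p$ and $\|(g_n)_n\|_q\sqsubseteq g$.*

*Proof.* Given labels on parallel edges, take their $q$-sum and use Lemma A.1(a). Conversely, distribute each label over the parallel edges by Lemma A.1(b). For the second claim, present the sum by the disjoint union of the edges of the $M_n$, and group each power sum by $n$. ∎

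**Lemma A.3.** *Let $J$ be a countable all-ones matrix. Then $\{a\}\,J\,\{b\}$ is valid iff $\|a\|_q\sqsubseteq\|b\|_p$.*

*Proof.* Necessity is Lemma A.1(d). For sufficiency, assume $p>0$. If both power sums are positive, then $k(i,j)=a_ib_j/\|b\|_p$ is a certificate.

In an upper logic, the remaining cases are $\|b\|_p=0$ and $\|a\|_q=\infty$. Take $k=0$ and $k=\infty$, respectively.

In a lower logic, they are $\|a\|_q=0$ and $\|b\|_p=\infty$. In the first case, take $k=0$. In the second, if some $b_j=\infty$, label that column by $\infty$ and all others by $0$. Otherwise, partition the columns into infinitely many sets on each of which $b$ has infinite $p$-sum. Give each row its own set, and put $k(i,j)=b_j$ there and $0$ elsewhere. ∎

**Lemma A.4.** *The triple $\{f\}\,MN\,\{g\}$ is valid iff $\{f\}\,M\,\{m\}$ and $\{m\}\,N\,\{g\}$ are valid for some $m$.*

*Proof.* Present $MN$ by the two-step paths $(x,y,z)$.

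Given a certificate $h$ on these paths, put $k_y(x,z)=N(y,z)h(x,y,z)$ and
$$h_1(x,y)=\|k_y(x,\cdot)\|_p,\qquad h_2(y,z)=\|h(\cdot,y,z)\|_q,\qquad m(y)=\|h_1(\cdot,y)\|_q.$$
The conditions involving $f$ and $g$ follow by regrouping. Lemma A.1(d) gives the remaining condition $m(y)\sqsubseteq\|(N(y,z)h_2(y,z))_z\|_p$.

Conversely, let $h_1,h_2$ certify the two triples. At each $y$, Lemma A.3 gives an array $k_y$ with
$$h_1(x,y)\sqsubseteq\|k_y(x,\cdot)\|_p,\qquad\|k_y(\cdot,z)\|_q\sqsubseteq N(y,z)h_2(y,z).$$
Then $h(x,y,z)=k_y(x,z)/N(y,z)$ is a certificate on paths. ∎

### A.3 Proof of Theorem 4.2

**Validity implies $(*)$.** Let $h$ be a certificate, and suppose that $p>0$. Deleting the rows outside the support of $\mu$ preserves the column conditions. The row conditions, followed by Lemma A.1(a) in each column, give
$$\|\mu\cdot f\|_p\sqsubseteq\big\|(\mu(x)M(x,y)h(x,y))_{x,y}\big\|_p\sqsubseteq\|(\mu M)\cdot g\|_p.$$
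For $p<0$ and a proper triple, the column conditions exclude empty columns. The same calculation applies to positive $\mu$, and continuity covers the rest.

**$(*)$ implies validity for proper triples.** Rescale so that $f=g=1$. If $p=q=\infty$, point masses $\mu$ show that $h=1$ is a certificate. In the other cases with infinite $p$, the choice $\mu=1$ shows that $h=1/M$ is one.

Let $p$ be finite. Let $Z$ be the set of vectors
$$z(x)=\sum_yM(x,y)^ph(x,y)^p,$$
where $h$ satisfies the column conditions and $h^p$ is finite. There are two cases.

- *Lower logics with $p>0$.* The column conditions say $\|h(\cdot,y)^p\|_{q/p}\le1$, with $q/p\ge1$. The row conditions say $z\ge1$.
- *All other logics.* The column conditions say $\|h(\cdot,y)^p\|_{q/p}\ge1$, with $q/p\le1$. The row conditions say $z\le1$.

In both cases the column conditions are convex in $h^p$, so $Z$ is convex.

For a positive probability vector $\lambda$, put $\mu=\lambda^{1/p}$. Choose $h$ in each nonempty column by Lemma A.1(b), with weights $\mu(x)M(x,y)$ and $c=1$. Empty columns impose no condition if $p>0$, and $(*)$ excludes them if $p<0$. The resulting $z\in Z$ satisfies $\sum_x\lambda(x)z(x)=\|\mu M\|_p^p$. By $(*)$, this is at least $1$ in the first case and at most $1$ in the second.

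We claim that for every $\varepsilon>0$, some $z\in Z$ meets all row conditions within $\varepsilon$. Otherwise, separating $Z$ from an open orthant gives a probability vector $\lambda$ such that, throughout $Z$, $\sum\lambda z\le1-\varepsilon$ in the first case or $\sum\lambda z\ge1+\varepsilon$ in the second. The set $Z$ is nonnegative, and it is bounded in the first case. So mixing $\lambda$ with a little of the uniform vector contradicts the preceding paragraph.

As $\varepsilon\to0$, a limit point of the corresponding labellings is a certificate.

**$(*)$ implies validity in upper logics.** Label the edges with $f(x)=\infty$ by $\infty$, and the remaining edges with $g(y)=0$ by $0$. These labels affect no nontrivial condition. On every other edge, $(*)$ at a point mass gives $f(x)\ge M(x,y)g(y)$, so $f(x)$ and $g(y)$ are both positive.

Every finite submatrix on states with positive assertions inherits $(*)$ and thus has a certificate. In an upper logic, each row or column condition is the conjunction of its finite restrictions, and these are closed conditions. Compactness of a product of copies of $[0,\infty]$ gives a certificate for $M$. ∎

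### A.4 Proof of Theorem 4.3

Together with consequence, the atomic rules describe exactly the valid atomic triples. This is immediate for assignment and weighting, and it follows from Lemma A.3 for $\mathsf{nondet}$. Lemma A.4 handles sequencing, and Lemma A.2 handles choice and iteration. Structural induction, with an inner induction on $n$ for unrollings, proves the claim for the system with the iteration rule.

It remains to treat the invariant rule. Write $A=[\![\odot e;C]\!]$, $B=[\![\odot e']\!]$ and $L=\bigoplus_nA^nB$.

**Soundness.** Fix a finitely supported $\mu$ with $F=\mathsf N_p[f](\mu)<\infty$. Put $\nu_0=0$ and $\nu_{n+1}=\mu\oplus\nu_nA$. The third premise, Lemma A.1(a) at each state, and $(*)$ for the first premise give
$$\begin{aligned}\mathsf N_p[k](\nu_{n+1})+_p\mathsf N_p[l](\nu_{n+1})&\le\mathsf N_p[f+_qj](\mu\oplus\nu_nA)\\&\le F+_p\mathsf N_p[j](\nu_nA)\\&\le F+_p\mathsf N_p[k](\nu_n).\end{aligned}$$
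For finite $p$, the numbers $\mathsf N_p[k](\nu_n)$ are nondecreasing, and finite by induction. Taking $p$-th powers and cancelling yields $\mathsf N_p[l](\nu_{n+1})\le F$. For $p=\infty$, induction bounds both terms on the left by $F$.

The second premise now gives $\mathsf N_p[g](\nu_nB)\le F$. Since $\nu_nB$ increases to $\mu L$, condition $(*)$ holds for $L$, and Theorem 4.2(2) applies.

**Completeness.** Put $f_0=f$ and $r_0=g$. Suppose that $\{f_n\}\,L\,\{r_n\}$ is valid. Since $L=B\oplus AL$, Lemmas A.2 and A.4 give valid triples
$$\{l_n\}\,B\,\{g_n\},\qquad\{k_n\}\,A\,\{f_{n+1}\},\qquad\{f_{n+1}\}\,L\,\{r_{n+1}\},$$
with $f_n\ge k_n+_pl_n$ and $g_n+_qr_{n+1}\ge r_n$. As $q<0$, deleting a term can only increase a $q$-sum. Hence $\|(g_0,\dots,g_n)\|_q\ge g$ for all $n$, and so $\|(g_n)_n\|_q\ge g$.

Let $k,l,j$ be the $q$-sums of $(k_n)_n$, $(l_n)_n$ and $(f_{n+1})_n$. By Proposition 6.2, the first two premises are valid, and hence derivable by induction. Lemma A.1(d) gives the third:
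$$f+_qj=\|(f_n)_n\|_q\ge\|(k_n+_pl_n)_n\|_q\ge k+_pl.\qquad∎$$

## B Proof of the Classification, Theorem 5.2

Power logics satisfy (W) and (C) by definition, and (S) by Lemma A.4. They are closed because the space of labellings is compact and finite power sums are continuous. This proves part (1).

Distinct power logics differ on proper triples. Indeed, (W) determines $\sqsubseteq$, and the triples $\{a\}\,(1\ 1)\,\{(1,2)\}$ determine $\|(1,2)\|_p$ and hence $p$.

Now let $\mathcal L$ be any Hoare-like logic. Its *dual* consists of the triples $\{1/g\}\,M^{\mathsf T}\,\{1/f\}$ with $\{f\}\,M\,\{g\}\in\mathcal L$. The dual is Hoare-like, with the same order.

### B.1 Splits and Merges

For a finite, possibly empty tuple $b$, write $S(a;b)$ if $\mathcal L$ accepts the all-ones row with pre $a$ and post $b$. Write $T(b;a)$ if it accepts the all-ones column with pre $b$ and post $a$.

**(F1) Consequence, renaming and rescaling.** Let $D$ have exactly one nonzero entry in each row and column. By (W) and (C), $\{f\}\,D\,\{g\}\in\mathcal L$ iff $f\sqsubseteq Dg$. Composing with such matrices shows that $\mathcal L$ admits consequence and is invariant under renaming states. It is also invariant under
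$$(f,M,g)\mapsto(Df,\ DME^{-1},\ Eg)$$
for positive diagonal $D,E$. In particular, $S$ and $T$ are symmetric in the entries of $b$, and homogeneous.

**(F2) Regrouping.** For tuples $b,b'$, we have $S(a;b,b')$ iff $S(a;c,b')$ and $S(c;b)$ for some $c$. To see this, factor the split and apply (S) and (C). The dual statement holds for $T$. With $b$ empty, we obtain $c_0,c_1\in[0,\infty]$ such that
$$S(1;c_0,1),\qquad S(c_0;\varnothing),\qquad T(c_1,1;1),\qquad T(\varnothing;c_1).\tag{1}$$

**(F3) Edge labels.** Take a finite presentation of $M$ with weights $w$. Then $\{f\}\,M\,\{g\}\in\mathcal L$ iff some labelling $h$ satisfies, for all $x,y$,
$$S\big(f(x);(w_eh_e)_{e\text{ from }x}\big)\qquad\text{and}\qquad T\big((h_e)_{e\text{ into }y};g(y)\big).$$
Indeed, $M$ factors into splits, the diagonal matrix $w$, and merges. Apply the axioms and (F1).

Call a matrix *accepted* if $\{1\}\,M\,\{1\}\in\mathcal L$. Accepted matrices are closed under products and block sums. By (F1), a positive row $\alpha$ is accepted iff $S(1;\alpha)$, and a positive column $\beta$ is accepted iff $T(1/\beta;1)$. By (W), an accepted row and column of equal length satisfy
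$$1\sqsubseteq\textstyle\bigoplus_i\alpha_i\beta_i.\tag{2}$$

Say that $\mathcal L$ *has exponents* $(p,q)$ if $(\sqsubseteq,p,q)$ occurs in Table 1 and, for all nonempty positive $b$,
$$S(\|b\|_p;b)\qquad\text{and}\qquad T(b;\|b\|_q).$$
We first show that exponents exist, and then that they determine $\mathcal L$.

### B.2 Exponents over $\mathsf{Prob}$

A pair $(\alpha,\beta)$ of a positive accepted row and column is *tight* if $\sum_i\alpha_i\beta_i=1$.

**Step 1: Every positive probability vector $x$ equals $(\alpha_i\beta_i)_i$ for a tight pair.** Present the matrix $(1)$ by parallel edges of weights $x_i$. By (F3), some $h$ satisfies $S(1;x\cdot h)$ and $T(h;1)$.

If $h_i\in\{0,\infty\}$, the same labelling works after replacing $x_i$ by any positive weight. Then $(u)$ is accepted for values of $u$ on both sides of $1$, contradicting (W). So $h$ is positive, and we take $\alpha=x\cdot h$ and $\beta=1/h$.

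**Step 2: Every nonempty restriction of a tight pair is tight after rescaling its two vectors.** Let $K$ be the set of retained indices, $\bar K$ its complement, and $t=\sum_{i\in K}\alpha_i\beta_i$. By (F2), there are $c,d$ with
$$S(1;c,\alpha_{\bar K}),\quad S(c;\alpha_K),\qquad T(1/\beta_K;d),\quad T(d,1/\beta_{\bar K};1).$$
Apply (F3) to parallel edges of weights $\alpha_i\beta_i$ and labels $1/\beta_i$, for $i\in K$. With (W), this gives $c\sqsubseteq td$.

Conversely, suppose that $c\sqsubseteq ud$ with $u>0$. Apply (F3) to the corresponding edges in $\bar K$, together with one edge of weight $u$ and label $d$. This gives $1\sqsubseteq u+1-t$, that is, $t\sqsubseteq u$.

Thus the truth of $c\sqsubseteq ud$ depends on $u$, which forces $c$ and $d$ to be positive. Taking $u=c/d$ gives $c=td$. Hence $(\alpha_K/c,\ d\beta_K)$ is tight.

**Step 3: There are constant tight pairs of every length.** Tensor products of tight pairs are tight, since they are built from products and block sums. Take the $n$-th tensor power of a tight pair of length two. Both of its vectors are constant on the $n$ indices that contain the second symbol exactly once.

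By Step 2, there are positive $A_n,B_n$ with $A_nB_n=n$ such that the constant row $1/A_n$ and the constant column $1/B_n$ of length $n$ are accepted. These numbers are unique. For a second pair $A_n',B_n'$, (2) gives $1\sqsubseteq n/(A_nB_n')$ and $1\sqsubseteq n/(A_n'B_n)$, and the two right sides have product $1$. Tensoring therefore shows that $A_{mn}=A_mA_n$. Extend $A$ multiplicatively to the positive rationals.

**Step 4: $A$ is a power function.** Let $x_i=k_i/n$ be a positive rational probability vector. Multiply the constant row $1/A_n$ by the block sum of the constant columns $1/B_{k_i}$. The result is an accepted row with entries $k_i/(A_nB_{k_i})=A(x_i)$. Dually, $(y_i/A(y_i))_i$ is an accepted column for every positive rational probability vector $y$. By (2),
$$1\sqsubseteq\sum_iy_i\,A(x_i/y_i).$$
For positive rationals $a,b$ and rational $t\in(0,1)$, put $m=ta+(1-t)b$. Taking $y=(t,1-t)$ and $x=(ta/m,(1-t)b/m)$ gives
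$$A(m)\sqsubseteq tA(a)+(1-t)A(b).$$
So $A$ is concave on the positive rationals if $\sqsubseteq$ is $\ge$, and convex otherwise. Comparing slopes of chords shows that $A$ is Lipschitz on the rationals of each compact subinterval of $(0,\infty)$. It thus extends to a continuous multiplicative function, so $A(x)=x^\theta$.

Concavity gives $\theta\in[0,1]$, and convexity gives $\theta\notin(0,1)$. In either case, Table 1 has a unique entry with this order, $1/p=\theta$ and $1/q=\theta-1$.

**Step 5: The exponents are $(p,q)$.** Let $x$ be any positive probability vector, and take $(\alpha,\beta)$ from Step 1. By Step 4, (2) and continuity, $1\sqsubseteq\sum_i\alpha_iy_i^{1-\theta}$ for all positive probability vectors $y$. Hence $1\sqsubseteq\|\alpha\|_p$, by Lemma A.1(c) if $q$ is finite and directly otherwise. Dually, $\|1/\beta\|_q\sqsubseteq1$.

Write $\alpha_i=x_i^{1/p}\rho_i$, so that $1/\beta_i=x_i^{1/q}\rho_i$. Let $m_r$ be the power mean of order $r$ of $\rho$, with weights $x$. We have shown that
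$$m_q\sqsubseteq1\sqsubseteq m_p.$$
We have $q<p$ when $\sqsubseteq$ is $\ge$, and $p<q$ when it is $\le$. Power means of a nonconstant positive vector increase strictly with their order, so $\rho=1$.

Thus $S(1;x^{1/p})$ and $T(x^{1/q};1)$ hold for every $x$. Homogeneity finishes the proof, together with consequence when an exponent is infinite.

### B.3 Exponents over $\mathsf{Trop}$

**Upper logics.** Present $(1)$ by two parallel edges of weight $1$, and take a labelling $h$ from (F3). Both labels are positive, since otherwise one weight could be raised to $2$. So the row $h$ and the column $1/h$ are accepted. Swapping the entries of the column and applying (2) gives $h_1=h_2=c$.

By composition and renaming, the row $(c,c^2,c^2)$ and the column $(c^{-2},c^{-1},c^{-2})$ are accepted. Now (2) forces $c=1$. Hence all nonempty all-ones rows and columns are accepted, and consequence gives the exponents $(\infty,-\infty)$.

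**Lower logics.** A nonempty split followed by a merge is the matrix $(1)$. Therefore, for nonempty $b$,
$$S(a;b)\ \text{ and }\ T(b;a')\quad\text{imply}\quad a\le a'.\tag{3}$$

*A neutral label.* The statements $S(1;\varnothing)$ and $T(\varnothing;1)$ cannot both hold. To see this, present $(1)$ by edges of weights $1$ and $\frac12$, with labels $h_1,h_2$ from (F3). The label $h_1$ is positive, since otherwise its weight could be lowered to $\frac12$. If both statements held, homogeneity and (F2) would delete the first edge, leaving $1\le h_2/2$ and $h_2\le1$.

By duality, assume that $S(1;\varnothing)$ fails. Then $c_0=0$ in (1), by (F1). Consequence also gives $T(0,1;1)$. Hence, for positive $t$,
$$S(t;t,0,\dots,0)\qquad\text{and}\qquad T(t,0,\dots,0;t).\tag{4}$$

*A common operation.* Let $b$ be nonempty and positive, and let $J$ be the square all-ones matrix. Label its diagonal by $b$ and all other edges by $0$. By (4) and (F3), $\{b\}\,J\,\{b\}\in\mathcal L$.

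Since $J$ is a merge followed by a split, some $|b|\in[0,\infty]$ satisfies both $T(b;|b|)$ and $S(|b|;b)$. By (3),
$$S(a;b)\iff a\le|b|,\qquad T(b;a)\iff|b|\le a.$$
The operation $|\cdot|$ is symmetric, monotone and homogeneous. By (4), $|b|\ge\max b$.

*Finiteness.* Suppose that $|(1,1)|=\infty$. Then $|b|=\infty$ for every positive pair $b$, so $\{(2,2)\}\,J\,\{(1,1)\}\in\mathcal L$, through the middle assertion $\infty$. Take a labelling from (F3).

By consequence, each column has at most one nonzero label. By (3) and (4), every label is at most $1$. Some row therefore yields $S(2;1,0)$, which contradicts (3) and (4). So $|\cdot|$ is finite on pairs. Induction with (F2) shows that it is always finite and that $|(b,b')|=|(|b|,b')|$.

*The exponent.* The numbers $A_n=|(1,\dots,1)|$, with $n$ entries, are nondecreasing and satisfy $A_{mn}=A_mA_n$. Bounding $n^k$ between consecutive powers of $2$ and letting $k\to\infty$ gives $A_n=n^\theta$ for some $\theta\ge0$.

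If $\theta=0$, then $|b|=\max b$. Otherwise, regrouping gives $|(k_i^\theta)_i|=(\sum_ik_i)^\theta$ for positive integers $k_i$. Homogeneity, monotonicity and density then give $|b|=\|b\|_{1/\theta}$. The exponents are $(p,p)$ with $p\in(0,\infty]$. The dual case gives the negative exponents.

### B.4 Agreement on Proper Triples

Let $\mathcal L$ have exponents $(p,q)$. By duality, assume $p>0$.

**Triples of $\mathcal L$ are valid.** Rescale a proper triple of $\mathcal L$ so that $f=g=1$. Let $\mu,h$ be positive with $\|\mu\|_p=\|h\|_q=1$. The row $\mu M$ and the column $1/h$ are accepted.

If $M\ne0$, their product is a positive scalar, so (W) gives $1\sqsubseteq\bigoplus_y(\mu M)(y)/h(y)$. If $M=0$, this inequality is trivial in an upper logic. In a lower logic, $M=0$ is impossible. Otherwise $(0)$ would be accepted, so (C) would give $S(1;\varnothing)$. But
$$\text{in a lower logic with }p>0,\quad S(c;\varnothing)\text{ implies }c=0.\tag{5}$$
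Indeed, if $c>0$, then (F1) gives $S(2;\varnothing)$. Combining this with $S(\|(2,1)\|_p;2,1)$ by (F2) would give $\|(2,1)\|_p\le1$.

Lemma A.1(c) now gives $1\sqsubseteq\|\mu M\|_p$. Homogeneity and continuity yield $(*)$, so the triple is valid by Theorem 4.2(1).

**Valid triples are in $\mathcal L$.** Let $h$ certify a proper triple. We check (F3) for the same labelling.

*Upper logics.* All labels are positive, because $f<\infty$ and $g>0$. The exponents and consequence handle all nonempty rows and columns.

In (1), $c_0$ is finite. Otherwise consequence would give $S(1;2,1)$, an invalid proper triple. So (F1) gives $S(a;\varnothing)$ for every positive $a$. Dually, $T(\varnothing;a)$ holds for every positive $a$. This handles empty rows and columns.

*Lower logics.* All labels are finite, and each row has a nonzero label. By (1) and (5), we have $S(1;0,1)$. By (1) and consequence, we have $T(0,1;1)$. Hence (F2) lets us add zero labels to any split with positive pre and any merge with positive post.

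Also, $c_1$ is finite, since $T(2,1;1)$ would be an invalid proper triple. So $T(\varnothing;a)$ holds for every positive $a$. Now delete the zero labels, apply the exponents or this last fact, and restore the zero labels.

This proves part (2).

### B.5 Closed Logics

Suppose that $\mathcal L$ is closed, and again assume $p>0$. By (F3), it suffices to show, for all $a$ and all finite tuples $b$, that
$$S(a;b)\iff a\sqsubseteq\|b\|_p,\qquad T(b;a)\iff\|b\|_q\sqsubseteq a.$$

For empty $b$, both equivalences follow from (1), Section B.4 and closedness. For nonempty $b$, the implications from right to left follow from the exponents, continuity, closedness and consequence.

Suppose that an implication from left to right fails. By (F2) and the empty case, we may delete the entries of $b$ that are neutral for the relevant power sum. The remaining tuple is nonempty. The failure is a strict inequality, so consequence lets us move every remaining $0$ or $\infty$, in $a$ or $b$, to a positive value while preserving the failure. This contradicts part (2), and proves part (3). ∎

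## C Remaining Proofs

**Remark 5.3.** For the restricted matrices and $0<c\le1$, factor $cM$ through the scalar matrix $c$ on either side. The axioms give
$$\{f\}\,cM\,\{g\}\in\mathcal L\iff\{f/c\}\,M\,\{g\}\in\mathcal L\iff\{f\}\,M\,\{cg\}\in\mathcal L.$$
For arbitrary finite $M$, accept $\{f\}\,M\,\{g\}$ iff $\{cf\}\,cM\,\{g\}\in\mathcal L$ for sufficiently small $c>0$. This does not depend on $c$, and it extends $\mathcal L$. It preserves (W), (C) and closedness. For (S), factor $cdMN=(cM)(dN)$ and write the middle assertion as $dm$. Theorem 5.2 now applies to the extension. ∎

**Remark 5.4.** Rescaling and (F3) need only the weakened axiom, (S) and (C). Let $\Gamma$ be the set in question. It is a multiplicative monoid.

Take $\gamma\in\Gamma$ and $0<t<1$. Present $(1)$ by edges of weights $t$ and $1-t$, with labels $h_1,h_2$ from (F3). The triple $\{th_1\}\,(\gamma t)\,\{h_1\}$ is in $\mathcal L$, by rescaling if $h_1$ is positive and by the weakened axiom otherwise. Inserting it between the split and the merge gives $\gamma t+1-t\in\Gamma$. So $\Gamma$ is an interval containing $1$ and closed under multiplication, which leaves the four stated possibilities. ∎

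**Corollary 6.3.** Suppose that $p\ne1$, so that $q$ is finite. Choose positive $b_1\neq b_2$ with $\|(b_1,b_2)\|_q=1$. By Theorem 5.2(2), both $(b_1,b_2)$ and $(b_2,b_1)$ are accepted pres of the binary merge with post $1$.

If a weakest pre existed, consequence would make $(m,m)$ an accepted pre, where $m$ is the $\sqsubseteq$-larger of $b_1,b_2$. But $\|(m,m)\|_q\not\sqsubseteq1$, by strict monotonicity. This proves the first claim. The second follows by duality. ∎
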